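# Rate-Distortion-Based Physical Layer Secrecy with Side Information, with Applications to Multimode Fiber

Claude

*Autonomous unpublished manuscript*

**Abstract.** A wiretapper often knows something about the data before she taps a link. Song, Soljanin, Cuff, Poor and Guan showed that when she knows nothing, positive secrecy capacity suffices to hold her at maximum distortion at every rate below the limit of reliable transmission. Here both receivers observe arbitrary memoryless side information, noncausally. For finite alphabets and a stochastic encoder, we give a single-letter formula for the supremum of the lossless rates at which the wiretapper can be held at maximum distortion under every bounded distortion measure. Neither the channels nor the side information need be ordered. The formula is proved except on a boundary where the secrecy capacity and a certain entropy difference both vanish, and that boundary is partly resolved. Off the boundary, at rates below the threshold, every set containing a small enough fixed fraction of the source symbols is hidden up to exponentially small total variation. Under additional assumptions we also obtain exact results for lossy reconstruction, for the whole distortion curve, and for multimode fiber.

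## I. Introduction

Multimode fiber (MMF) increases the capacity of an optical link, but light that leaks at a bend can reach an eavesdropper. Hiding a message completely from such a tap limits the link to its secrecy capacity. Distortion-based secrecy asks for less: the tap should not improve the eavesdropper's estimate of the source symbols.

Song, Soljanin, Cuff, Poor and Guan [1, Theorem 1] proved that this weaker goal costs no rate. If the secrecy capacity is positive, the sender (Alice) can deliver an i.i.d. source $S$ to the receiver (Bob) at any rate below $C/H(S)$, where $C$ is Bob's capacity, while the eavesdropper (Eve) does no better than a blind guess. That theorem assumes that Eve has no other knowledge of the source. Its code keeps only an arbitrarily small rate secret, so a little side information can exhaust her uncertainty.

This paper determines how much side information the conclusion tolerates, and how much rate is lost beyond that point. Bob and Eve observe sequences $B^k$ and $E^k$ correlated with the source. The quantity that governs secrecy is
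$$\kappa=H(S|B,J)-H(S|E),$$
where $J$ is the Gács–Körner common part of $S$ and $E$. Unless $\kappa$ and the secrecy capacity are both zero, Theorem 1 gives the exact threshold for the rates at which maximum distortion can be forced under all bounded distortion measures. The same threshold applies to each single measure in a class that we call sensitive.

With no side information, every measure is sensitive and we recover the threshold of [1]. We also show that the hypothesis of [1] is then necessary, unless a blind guess is already as good as knowing the source.

Section II describes the models. Section III reviews earlier work and proves the results for general channels. Section IV treats MMF, Section V gives numerical values, and Section VI lists what remains open.

## II. System Model

Logarithms are to base 2, $h_2$ is the binary entropy function, and $[x]^+=\max(x,0)$. A positive number divided by zero is $\infty$. Total variation distance, normalized to $[0,1]$, is written $\|P-Q\|$. A Markov chain is written $U-S-E$, and $E_{\setminus j}$ is $E^k$ with its $j$th entry removed.

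### A. Source-Channel Coding Model for a General Broadcast Channel

The triples $(S_j,B_j,E_j)$ are i.i.d. on finite alphabets, with $P_S>0$ and $H(S|B)>0$. Alice sees only $S^k$ and maps it to $X^n$. She may use private randomness, as in the channel codes of [1], and there is no shared key. The channel $P_{YZ|X}$ is memoryless with finite alphabets. A sequence of codes has rate $R>0$ if $k/n\to R$.

Bob forms $\hat S^k$ from $(Y^n,B^k)$. Eve observes $(Z^n,E^k)$, and her distortion measure is any function $d:\mathcal S\times\mathcal T\to[0,d_{\max}]$. For $U-S-E$, put
$$\mathcal D(U)=\inf_{t(\cdot,\cdot)}\mathbb E\,d(S,t(U,E)),\qquad \Delta=\inf_{t(\cdot)}\mathbb E\,d(S,t(E)).$$
Eve attains $\Delta$ without the tap, so it is the maximum distortion.

**Definition 1.** The pair $(R,D)$ is *achievable* if some sequence of codes of rate $R$ has $\mathbb P[\hat S^k\ne S^k]\to0$ and
$$\liminf_{k\to\infty}\ \frac1k\sum_{j=1}^k\inf_{t_j}\mathbb E\,d\big(S_j,t_j(Z^n,E^k)\big)\ge D.$$

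Join $s$ to $e$ whenever $P_{SE}(s,e)>0$, and let $J$ be the connected component of this bipartite graph that contains $(S,E)$. This is the common part of [9]. It is a function of $S$ and also a function of $E$. Define
$$\kappa=H(S|B,J)-H(S|E)=I(S;E|J)-I(S;B|J).$$

**Definition 2.** The measure $d$ is *sensitive* if every finite-valued $U$ with $U-S-E$ and $\mathcal D(U)=\Delta$ satisfies $I(U;E|J)=0$.

**Lemma 1.** *The following measures are sensitive:*

(a) *every $d$, if $E$ is constant or a function of $S$;*

(b) *for every $P_{SE}$, the quadratic score $d(s,t)=\sum_{s'}(t(s')-\mathbf 1\{s'=s\})^2$, where $t$ is a distribution on $\mathcal S$;*

(c) *Hamming distortion, if $S$ is uniform and $E$ is the output of an erasure channel with input $S$.*

The proof is in Appendix A.

Let $\mathcal C$ be the set of $(v,w,\sigma)\in\mathbb R^3$ such that
$$v\le I(V;Y),\qquad w\le I(W;Y),\qquad \sigma\le I(W;Y|V)-I(W;Z|V)$$
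for some finite-valued $V-W-X-(Y,Z)$. The alphabets of $V$ and $W$ can be bounded in terms of $|\mathcal X|$ without changing the right sides [8, Appendix], so $\mathcal C$ is closed. Adding a time-sharing variable to $V$ and $W$ shows that it is convex.

The largest second coordinate in $\mathcal C$ is $C=\max I(X;Y)$. The largest third coordinate is the secrecy capacity $C_s=\max[I(W;Y)-I(W;Z)]$. Taking $V=W=X$ gives $(C,C,0)\in\mathcal C$.

### B. MMF Channel Model

We use the $M$-mode model of [1], with the noise normalized:
$$Y=\sqrt{\mathrm{SNR}}\,\Psi X+N^b,\qquad Z=\sqrt{\mathrm{SNR}^e}\,\sqrt\Phi\,\Psi^eX+N^e.$$
The matrices $\Psi,\Psi^e$ are unitary, and $\Phi=\operatorname{diag}(\bar\phi_1,\dots,\bar\phi_M)$ describes mode-dependent loss. The noise vectors are standard circular complex Gaussian. Every transmitted word satisfies $\frac1n\sum_iX_iX_i^\dagger\preceq I$, which is the case $Q=I$ of the matrix constraint in [1]. We write $g_m=\mathrm{SNR}^e\bar\phi_m$.

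## III. Theoretical Bounds

We first state the main theorem. Its converse follows from an outer bound on all achievable pairs, and its direct part from a layered coding theorem. The section ends with lossy reconstruction and an example.

The earlier results are as follows. Schieler and Cuff [2] showed that a negligible key forces maximum distortion over a noiseless link, and [1] carried this over to wiretap channels. Causal disclosure of the source is studied in [3], [4]. In [3], which assumes a shared key and also treats some noncausal settings, causal disclosure of $E$ costs key rate $I(S;E|U)$. Yu, Li and Li [7] consider an eavesdropper who outputs a list.

Two papers are closest to ours.

- Song, Cuff and Poor [5] use our criterion, with side information at both decoders, over a noiseless public link. Their bounds meet only in special cases. Theorem 3 extends their inner bound to noisy channels.
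- Villard, Piantanida and Shamai [6] use our source and channel model, but measure secrecy by equivocation. Their bounds meet when Bob's side information is less noisy or Eve's channel is less noisy. In the lossless case, the inequalities of Theorem 3 are essentially those under which their digital scheme has positive equivocation. Positive equivocation alone does not give maximum distortion. Their general outer bound also lacks the constraint on the public layer, which is the first inequality in (1) below.

The main new step here is a converse that recovers all three constraints, with no ordering assumption. Define $R^*$ as the largest $R\ge0$ for which some $V-W-X-(Y,Z)$ satisfies
$$
\begin{aligned}
R\,H(J|B)&\le I(V;Y),\\
R\,H(S|B)&\le I(W;Y),\\
R\,\big[H(S|B,J)-H(S|E)\big]&\le I(W;Y|V)-I(W;Z|V).
\end{aligned}\tag{1}
$$

**Theorem 1.** *Assume that $C_s>0$ or $\kappa\ne0$.*

(a) *If $0<R<R^*$, then $(R,\Delta)$ is achievable for every $d$. More strongly, there are $\gamma>0$ and codes of rate $R$, not depending on $d$, such that for all large $k$ Bob's error probability is at most $2^{-\gamma k}$ and*
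$$\Big\|P_{S_{\mathcal I}E^kZ^n}-P_{E^kZ^n}\prod_{j\in\mathcal I}P_{S_j|E_j}\Big\|\le2^{-\gamma k}\tag{2}$$
*for every $\mathcal I\subseteq\{1,\dots,k\}$ with $|\mathcal I|\le\gamma k$.*

(b) *If $R>R^*$, then $(R,\Delta)$ is not achievable for any sensitive $d$.*

*By Lemma 1(b), $R^*$ is therefore the exact threshold for forcing maximum distortion under all bounded distortion measures.*

**Remark.** If $\kappa\le0$, then $R^*=C/H(S|B)$, which is the limit without any secrecy requirement. With $B$ and $E$ constant, this is the threshold of [1, Theorem 1].

If $J$ is constant and $(0,C,C_s)\in\mathcal C$ with $C_s>0$, then
$$R^*=\min\left\{\frac{C}{H(S|B)},\ \frac{C_s}{[I(S;E)-I(S;B)]^+}\right\}.\tag{3}$$
For the public link of [5], where $Y=Z$, the threshold is $C/H(S|B)$ when $\kappa<0$ and zero when $\kappa>0$. We make no claim at $R=R^*$.

### A. Outer Bound and Converse of Theorem 1

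**Theorem 2.** *For any source, side information, channel and measure $d$ as in Section II-A, if $(R,D)$ is achievable, then some finite-valued $U$ with $U-S-E$ satisfies $D\le\mathcal D(U)$ and*
$$R\cdot\big(H(J|B),\ H(S|B),\ \kappa-I(U;E|J)\big)\in\mathcal C.\tag{4}$$

If $d$ is sensitive and $D=\Delta$, then $I(U;E|J)=0$ and (4) becomes (1). Thus Theorem 2 implies Theorem 1(b). We use the following fact, proved in Appendix A.

**Lemma 2.** *The pairs $(\mathcal D(U),I(U;E|J))$, over all $U$ with $U-S-E$, form a compact set. Each pair is attained by a finite-valued $U$.*

*Proof of Theorem 2.* Fix a sequence of codes that achieves $(R,D)$.

*Step 1: from Eve's distortion to her total information.* Let $\tau$ be an independent uniform index in $\{1,\dots,k\}$, and put $U^{(k)}=(\tau,Z^n,E_{\setminus\tau})$. Since Alice sees only $S^k$, we have $U^{(k)}-S_\tau-E_\tau$. Eve's least distortion is exactly $\mathcal D(U^{(k)})$. Set
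$$\iota_k=I(U^{(k)};E_\tau|J_\tau)=\frac1k\sum_jI(E_j;Z^n,E_{\setminus j}|J_j).$$
By Lemma 2, along a subsequence $(\mathcal D(U^{(k)}),\iota_k)$ converges to $(\mathcal D(U),\iota)$ for a finite-valued $U$. Here $\iota=I(U;E|J)$ and $\mathcal D(U)\ge D$.

Because $J_{\setminus j}$ is a function of $E_{\setminus j}$,
$$I(E^k;Z^n|J^k)=\sum_jI(E_j;Z^n|J^k,E^{j-1})\le k\iota_k.\tag{5}$$
The chain $E^k-S^k-Z^n$ then gives
$$I(S^k;Z^n|J^k)=I(E^k;Z^n|J^k)+I(S^k;Z^n|E^k)\le k\big(\iota_k+H(S|E)\big).\tag{6}$$

*Step 2: Bob's information.* Fano's inequality and the chain $B^k-S^k-Y^n$ give
$$
\begin{aligned}
I(S^k;Y^n)&\ge I(S^k;Y^n|B^k)\ge kH(S|B)-o(k),\\
I(S^k;Y^n|J^k)&\ge I(S^k;Y^n|B^k,J^k)\ge kH(S|B,J)-o(k).
\end{aligned}\tag{7}
$$

*Step 3: channel variables.* Put $V_i=(J^k,Y^{i-1},Z_{i+1}^n)$ and $W_i=(V_i,S^k)$, so that $V_i-W_i-X_i-(Y_i,Z_i)$. Telescoping $I(S^k;Y^i,Z_{i+1}^n|J^k)$ over $i$ yields the identity of [8]:
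$$I(S^k;Y^n|J^k)-I(S^k;Z^n|J^k)=\sum_i\big[I(W_i;Y_i|V_i)-I(W_i;Z_i|V_i)\big].\tag{8}$$
Choose $i$ uniformly and include it in $V$ and $W$. Write $v=I(V;Y)$, $w=I(W;Y)$ and $\sigma=I(W;Y|V)-I(W;Z|V)$. Then (8) equals $n\sigma$, and
$$I(J^k;Y^n)\le nv,\qquad I(S^k;Y^n)\le nw,\qquad \sigma\le w-v.$$
Adding $I(J^k;Y^n)$ to (8) also gives
$$I(S^k;Y^n)-I(S^k;Z^n|J^k)\le n(v+\sigma).$$
Pass to a further subsequence on which $(v,w,\sigma)$ converges. Its limit lies in $\mathcal C$, satisfies $\sigma\le w-v$, and by (6) and (7) obeys
$$RH(S|B)\le w,\qquad R(\kappa-\iota)\le\sigma,\qquad R\big(H(J|B)+\kappa-\iota\big)\le v+\sigma.\tag{9}$$
The last inequality uses $H(J|B)+\kappa=H(S|B)-H(S|E)$.

*Step 4: the public layer.* Let $c=RH(J|B)$, so that $c\le w$. If $c\le v$, then (4) follows from (9). Otherwise put $\theta=(c-v)/(w-v)\in(0,1]$. Since $(w,w,0)\in\mathcal C$, convexity gives
$$(1-\theta)(v,w,\sigma)+\theta(w,w,0)=\big(c,\,w,\,(1-\theta)\sigma\big)\in\mathcal C.$$
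Finally,
$$(1-\theta)\sigma\ge\sigma-\theta(w-v)=\sigma+v-c\ge R(\kappa-\iota)$$
by the last inequality in (9). This proves (4). ∎

### B. Source-Channel Coding and Strong Secrecy

The code has a layer $U$ that Eve may learn and a layer $A$ that is protected.

**Theorem 3.** *Let $(U,A)$ be finite-valued with $(U,A)-S-(B,E)$. Suppose that some $V-W-X-(Y,Z)$ satisfies*
$$
\begin{aligned}
R\,I(U;S|B)&<I(V;Y),\\
R\,I(U,A;S|B)&<I(W;Y),\\
R\,[I(A;E|U)-I(A;B|U)]&<I(W;Y|V)-I(W;Z|V).
\end{aligned}\tag{10}
$$
*Then there are $\gamma>0$ and codes of rate $R$, whose encoders generate $(U^k,A^k)$ from $S^k$, with the following properties for large $k$.*

(i) *Bob recovers $(U^k,A^k)$ with error probability at most $2^{-\gamma k}$.*

(ii) *The tuples $(S_j,B_j,E_j,U_j,A_j)$ lie in the support of $P_{SBEUA}$, and their empirical distribution converges to $P_{SBEUA}$ in probability.*

(iii) *For all $|\mathcal I|\le\gamma k$,*
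$$\lambda_{\mathcal I}:=\Big\|P_{S_{\mathcal I}U^kE^kZ^n}-P_{U^kE^kZ^n}\prod_{j\in\mathcal I}P_{S|UE}(\cdot\,|U_j,E_j)\Big\|\le2^{-\gamma k}.$$

*Consequently, Eve's distortion is at least $\mathcal D(U)-o(1)$ for every $d$.*

The proof uses the random binning method of Yassaee, Aref and Gohari [11]. Soft covering is applied to a few source positions at a time, an idea from [3]. The remaining data serve as channel randomization, as in secure multiplex coding [12]. We need the following form of the soft covering lemma [10], proved in Appendix B.

**Lemma 3.** *Let $(T,L)$ be finite-valued. Let $G=(G_{t,l})$ be an array, independent of $(T,L)$, whose entries for each fixed $t$ are i.i.d. with law $\mu_t$. Let $O$ be the output of a kernel $\Pi$ with input $G_{T,L}$. Put $Q_t=\int\Pi(\cdot|g)\,d\mu_t(g)$, and suppose that $\Pi(\cdot|g)$ has density $2^{\imath_t(g;o)}$ with respect to $Q_t$ for $\mu_t$-almost every $g$. Then, for $\rho>0$,*
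$$\mathbb E_G\|P_{TO|G}-P_TQ_T\|\le\mathbb P\big[\imath_T(G_{T,L};O)+\log P_{L|T}(L|T)>-\rho\big]+2^{-\rho/2}.$$

*Proof of Theorem 3.* A quantity is called *negligible* if its average over the random codebook is at most $2^{-\beta k}$ for some $\beta>0$ and all large $k$. Deviations of i.i.d. sums are controlled throughout by the Chernoff bound.

*Step 1: parameters.* Let $n=\lceil k/R\rceil$, and put
$$x=\frac{I(V;Y)}R,\qquad y=\frac{I(W;Y|V)}R,\qquad z=\frac{I(W;Z|V)}R,$$
$$b=I(A;S|U,B),\qquad r_0=[b-y]^+,\qquad h_0=H(A|U,S).$$
Let $N$ be finite-valued, independent of everything else, with $H(N)=[y-b]^+$. Set $L=(A,N)$. Then
$$H(L|U,B)=h_0+r_0+y.\tag{11}$$
We have $x+y=I(W;Y)/R$ and $H(L|U,B)-H(L|U,E)=I(A;E|U)-I(A;B|U)$. By (10), we can therefore choose $\delta>0$ with
$$I(U;S|B)+r_0+4\delta<x,\qquad h_0+r_0+z+5\delta<H(L|U,E).\tag{12}$$

*Step 2: codebook.* A label of rate $r$ is uniform on $\lceil2^{kr}\rceil$ values. Assign the following labels independently.

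| Label | Assigned to | Rate |
|---|---|---|
| $F_1$ | each $u^k$ | $[H(U\vert S)-\delta]^+$ |
| $M_1$ | each $u^k$ | $I(U;S\vert B)+2\delta$ |
| $F_2$ | each $(u^k,l^k)$ | $[h_0-\delta]^+$ |
| $M_2$ | each $(u^k,l^k)$ | $r_0+2\delta$ |

For each $(m_1,m_2)$, draw a cloud word $V^n(m_1,m_2)$ i.i.d. from $P_V$. For each $(u^k,l^k)$, independently draw $W^n(u^k,l^k)$ by passing the cloud word indexed by its labels $(M_1,M_2)$ through $P_{W|V}$.

Consider first an *ideal experiment* in which $(S^k,B^k,E^k,U^k,L^k)$ is i.i.d. The channel input is obtained by passing $W^n(U^k,L^k)$ through $P_{X|W}$, and Bob is told $F=(F_1,F_2)$. Step 5 removes this assistance.

*Step 3: decoding.* Bob decodes in three stages.

First he decodes $(M_1,M_2)$. This pair is independent of the cloud codebook, and its rate is below $x$ by (12). Averaged over the codebook, the transmitted cloud word and $Y^n$ are i.i.d. $P_{VY}$, and the other cloud words are independent of $Y^n$. Threshold decoding thus has negligible error.

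Next he seeks the unique $u^k$ with labels $(F_1,M_1)$ and $P(u^k|B^k)\ge2^{-k(H(U|B)+\delta/2)}$. These labels have total rate at least $H(U|B)+\delta$, so the error is negligible.

Last he seeks the unique $l^k$ such that $(U^k,l^k)$ has labels $(F_2,M_2)$ and
$$P(l^k|U^k,B^k)\ge2^{-k(H(L|U,B)+\delta/3)},\qquad \sum_i\log\frac{P_{Y|W}(Y_i|W_i(U^k,l^k))}{P_{Y|V}(Y_i|V_i)}\ge k(y-\delta/3).$$
The true sequence fails these tests with negligible probability. At most $2^{k(H(L|U,B)+\delta/3)}$ sequences pass the first test. A wrong one has the correct labels with probability at most $2^{-k(h_0+r_0+\delta)}$. Its word is then conditionally independent of $Y^n$ given the cloud word, so it passes the second test with probability at most $2^{-k(y-\delta/3)}$. By (11), the union bound is $2^{-k\delta/3}$.

*Step 4: secrecy.* Choose $\gamma_0\in(0,1/2)$ with $\gamma_0H(L|U,E)\le\delta/2$, and fix $|\mathcal I|\le\gamma_0k$. Condition on the cloud codebook and on the maps $F_1,M_1$. Apply Lemma 3 with index $L^k$ and
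$$T=(U^k,E^k,S_{\mathcal I}),\qquad G_{t,l^k}=(F_2,M_2,W^n)(u^k,l^k),\qquad O=(F_2,M_2,Z^n).$$
Under $Q_t$, the two labels are uniform, and $Z^n$ is the output of $P_{Z|V}$ with input $V^n(M_1(u^k),M_2)$. Hence $Q_t$ depends on $t$ only through $u^k$.

The information density in the lemma is the logarithm of the number of label pairs plus $\sum_i\log[P_{Z|W}(Z_i|W_i)/P_{Z|V}(Z_i|V_i)]$. Except with negligible probability, it is at most $k(h_0+r_0+z+3\delta)$. Likewise, except with negligible probability,
$$-\log P(L^k|T)\ge-\sum_{j\notin\mathcal I}\log P_{L|UE}(L_j|U_j,E_j)\ge k\big(H(L|U,E)-\delta\big).$$
Both estimates are uniform in $\mathcal I$. By (12), Lemma 3 with $\rho=k\delta$ shows that $\|P_{TO}-P_TQ_T\|$ is negligible, uniformly in $\mathcal I$.

Under $P_TQ_T$, the conditional law of $S_{\mathcal I}$ given $(U^k,E^k,O)$ is $\prod_{j\in\mathcal I}P_{S|UE}$. Also, $F_1$ is a function of $U^k$. Let $P^f$ be the ideal law conditioned on $F=f$. The triangle inequality gives
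$$\sum_fP_F(f)\,\lambda_{\mathcal I}(P^f)\le2\|P_{TO}-P_TQ_T\|.\tag{13}$$

*Step 5: fixing $F$.* Apply Lemma 3 twice more, with a label as both input and output of the kernel. For $F_1$, take $T=S^k$ and index $U^k$. For $F_2$, take $T=(S^k,U^k)$ and index $L^k$. Each label is either constant or has rate below the conditional entropy of its index. Hence $\|P_{S^kF}-P_{S^k}P_F\|$ is negligible.

For a fixed codebook and value $f$, define the actual code as follows. Given $s^k$, Alice draws $(U^k,L^k)$ from its ideal conditional law given $(S^k,F)=(s^k,f)$. If that event has probability zero, she uses the memoryless law $P_{UL|S}$. She transmits as in Step 2, and Bob decodes using $f$.

Call the resulting law $\tilde P^f$. It has the same conditional law given $S^k$ as $P^f$, so
$$\|\tilde P^f-P^f\|=\|P_{S^k}-P_{S^k|F=f}\|.$$
The average of this distance over $f\sim P_F$ is negligible. Moreover, $\lambda_{\mathcal I}$ is 2-Lipschitz in total variation. Thus, for some $\beta>0$, the actual error probability and each $\lambda_{\mathcal I}(\tilde P^f)$ have mean at most $2^{-\beta k}$ over the codebook and $f$.

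Choose $0<\gamma\le\gamma_0$ with $h_2(\gamma)+\gamma<\beta$. There are at most $2^{kh_2(\gamma)}$ sets with $|\mathcal I|\le\gamma k$. Consider two nonnegative functions of the codebook and $f$:

- The error probability plus $\sum_{|\mathcal I|\le\gamma k}\lambda_{\mathcal I}(\tilde P^f)$. Its mean is $o(2^{-\gamma k})$.
- The expected distance between the empirical distribution in (ii) and $P_{SBEUA}$. Its mean is $o(1)$, because the ideal experiment is i.i.d.

By Markov's inequality, some choice makes each function at most three times its mean. This proves (i)–(iii). The support condition holds by construction.

For the last assertion, let $\psi(u,e)=\inf_t\sum_sP_{S|UE}(s|u,e)d(s,t)$. By (iii) with $\mathcal I=\{j\}$, Eve's distortion at position $j$ is at least $\mathbb E\psi(U_j,E_j)-d_{\max}2^{-\gamma k}$. By (ii), the average of these bounds tends to $\mathcal D(U)$. ∎

### C. Achievability of Theorem 1

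Let $p=(H(J|B),H(S|B),\kappa)$ and $0<R<R^*$. We need a point of $\mathcal C$ that exceeds $Rp$ in every coordinate. If $\kappa<0$, the point $(C,C,0)$ does so.

If $C_s>0$, then $(0,0,C_s)\in\mathcal C$ and $C>0$. Hence $\mathcal C$ contains the strictly positive point $p_0=\frac12(C,C,C_s)$, and we take
$$\frac R{R^*}\,(R^*p)+\Big(1-\frac R{R^*}\Big)p_0.$$

In both cases (10) holds with $U=J$ and $A=S$. By (ii), the encoder's sequences are exactly $J^k$ and $S^k$. Since $J^k$ is a function of $E^k$, property (iii) is (2), and $\mathcal D(J)=\Delta$. ∎

The next result addresses the excluded boundary. It is proved in Appendix C. Recall that $E$ is *less noisy* than $B$ if $I(T;E)\ge I(T;B)$ for every law of $(T,S)$ with $T-S-(B,E)$.

**Proposition 1.** *Let $C_s=0$.*

(a) *If $E$ is less noisy than $B$, in particular if $B$ is constant, then under every reliable sequence of codes Eve's distortion tends to its minimum $\mathbb E\inf_td(S,t)$.*

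(b) *If $\kappa=0$ and some input law $q$ on $\mathcal S$ has $I_q(S;B)>I_q(S;E)$, then $(R,\Delta)$ is achievable for every $d$ and every $R<R^*$.*

Part (a) shows that, in the model of [1], Eve's distortion falls from its maximum to its minimum when the hypothesis $C_s>0$ fails.

On some channels, Theorems 2 and 3 determine the best distortion for every $d$.

**Corollary 1.** *Let $B$ be constant and $C_s>0$. Suppose that some $(V,W,X)$ has $I(W;Y|V)-I(W;Z|V)=C_s$ and $I(V;Y)>RH(S)$. Then the largest achievable distortion at rate $R$ is*
$$\max\{\mathcal D(U):\ U-S-E,\ \ R\,I(S;E|U)\le C_s\}.\tag{14}$$

*Proof.* Here $\kappa-I(U;E|J)=I(S;E|U,J)$ and $\mathcal D((U,J))=\mathcal D(U)$, so Theorem 2 gives the converse. For achievability, take a feasible $U$ and replace it by $S$ with probability $\theta>0$, recording which choice was made. Then (10) holds with $A=S$, and $\mathcal D$ decreases by at most $\theta d_{\max}$. Let $\theta\to0$ along a diagonal sequence of codes. ∎

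### D. Lossy Reconstruction

Lossy reconstruction is posed as an open problem in [1]. Suppose now that Bob needs only asymptotic average distortion at most $D_b$, under a finite measure $d_b$ with a finite reconstruction alphabet. Assume $D_b\ge\mathbb E\min_{\hat s}d_b(S,\hat s)$.

**Theorem 4.** *Let $C_s>0$, and assume one of the following:*

(a) *$B$ is less noisy than $E$, which includes constant $E$;*

(b) *$S-E-B$ is a Markov chain, $J$ is constant, $d$ is sensitive, and $(0,C,C_s)\in\mathcal C$.*

*Then the supremum of the rates at which Bob attains $D_b$ while Eve is held at $\Delta$ is*
$$\sup\ \min\left\{\frac C{I(A;S|B)},\ \frac{C_s}{[I(A;E)-I(A;B)]^+}\right\},\tag{15}$$
*taken over finite-valued $A-S-(B,E)$ and maps $\varphi$ with $\mathbb E\,d_b(S,\varphi(A,B))\le D_b$.*

*Proof.* For achievability, use Theorem 3 with constant $U$, and let Bob apply $\varphi$ at each position. In case (a), $I(A;E)-I(A;B)\le0$, and we obtain (10) by mixing $(C,C,0)$ with a small weight on $p_0$. In case (b), we mix $(0,C,C_s)$ with $p_0$ instead.

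For the converse, put $A_j=(Y^n,B_{\setminus j},E^{j-1})$. Then $A_j-S_j-(B_j,E_j)$, and Bob's $j$th output is a function of $(A_j,B_j)$. As in the Wyner–Ziv converse [13],
$$\sum_jI(A_j;S_j|B_j)\le\sum_jI(A_j,S^{j-1};S_j|B_j)=I(S^k;Y^n|B^k)\le nC.$$
The equality holds because $E^{j-1}$ is independent of the other variables given $(S^{j-1},B^{j-1})$. This is the only constraint needed in case (a).

In case (b), sensitivity and Lemma 2 force $\iota_k\to0$, so (5) gives $I(E^k;Z^n)=o(k)$. Using the chains $A_j-E_j-B_j$ and $Y^n-E^k-B^k$, we get
$$
\begin{aligned}
\sum_j[I(A_j;E_j)-I(A_j;B_j)]&=\sum_jI(A_j;E_j|B_j)=I(E^k;Y^n|B^k)\\
&\le I(E^k;Y^n)-I(E^k;Z^n)+o(k)\le nC_s+o(k).
\end{aligned}
$$
The last step is (8) with $E^k$ in place of $S^k$.

Now choose $j$ uniformly and include it in $A$. The triples consisting of $I(A;S|B)$, $I(A;E)-I(A;B)$ and Bob's least distortion form a compact set, by the proof of Lemma 2. Passing to a limit point gives (15). ∎

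### Example: Binary Symmetric Broadcast Channel

Let Bob's and Eve's crossover probabilities be $p_1<p_2<1/2$. A uniform input attains both $C=1-h_2(p_1)$ and $C_s=h_2(p_2)-h_2(p_1)$. Suppose $B$ is constant and Eve learns each source symbol independently with probability $\alpha<1$. Then $J$ is constant and $\kappa=\alpha H(S)$, so
$$R^*=\frac1{H(S)}\min\Big\{C,\frac{C_s}\alpha\Big\}.\tag{16}$$
The conclusion of [1, Theorem 1] thus survives for all $d$ exactly when $\alpha\le C_s/C$. For a uniform source, (16) is also the exact threshold under Hamming distortion.

Sensitivity cannot be dropped from Theorem 1(b). Let $S$ be a uniform bit, $p_1=0$ and $p_2=0.1$, and let $E$ be $S$ flipped with probability $0.1$. Then $R^*=h_2(0.1)/(1-h_2(0.1))<1$. Yet uncoded transmission at rate 1 gives Eve two equally reliable copies of each bit, and her Hamming distortion remains $0.1=\Delta$.

## IV. MMF Main Results

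### A. Fixed MMF Channel

For the channel of Section II-B, put
$$C=M\log(1+\mathrm{SNR}),\qquad C_s=\sum_{m=1}^M\Big[\log\frac{1+\mathrm{SNR}}{1+g_m}\Big]^+.$$
Let $M_0$ be the number of modes with $g_m\ge\mathrm{SNR}$.

**Theorem 5.** *Suppose $C_s>0$.*

(a) *If $J$ is constant, Theorem 1 holds for MMF with $R^*$ given by (3).*

(b) *Theorem 4 holds for MMF, with the condition $(0,C,C_s)\in\mathcal C$ omitted.*

(c) *If $B$ is constant and $RH(S)<M_0\log(1+\mathrm{SNR})$, the largest achievable distortion is (14), for every $d$.*

*Proof.* Use $\Psi^eX$ as the input, and let Bob multiply his output by $\Psi^e\Psi^\dagger$. The power constraint is unchanged. The channel splits into $M$ scalar channels, with power gain $\mathrm{SNR}$ to Bob and $g_m$ to Eve.

*Achievability.* Take $W=X$ to be Gaussian with covariance $(1-\eta)I$. On each mode with $g_m<\mathrm{SNR}$, let $V_m$ and $X_m-V_m$ be independent Gaussians of variances $\eta$ and $1-2\eta$. On the other modes, let $V_m=X_m$. Then $I(V;Y)>0$. As $\eta\to0$, the right sides of (10) tend to $M_0\log(1+\mathrm{SNR})$, $C$ and $C_s$.

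The proof of Theorem 3 still applies, since Gaussian information densities have finite moment generating functions near zero. Alice sends the zero word if her word violates the power constraint. This event has negligible probability, so it adds only a negligible total variation term in Step 5. The three direct parts follow as in Section III.

*Converse.* Each mode has average power at most 1, so $I(X^n;Y^n)\le nC$. Let $Z'$ have power gains $\min(g_m,\mathrm{SNR})$. It is stochastically degraded with respect to $Z$, and we realize it as a degraded version of $Y$. Whenever $(T,T')-X^n-(Y^n,Z^n)$,
$$I(T;Y^n|T')-I(T;Z^n|T')\le I(T;Y^n|Z'^n,T')\le I(X^n;Y^n|Z'^n)\le nC_s.$$
For the last step, split the information over modes and times. A degraded scalar pair with gains $s\ge s'$ and input power $P$ contributes at most $\log\frac{1+sP}{1+s'P}$ [14], which is concave and nondecreasing in $P$.

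Together with (6) and (7), these bounds give $RH(S|B)\le C$ and $R(\kappa-I(U;E|J))\le C_s$. This proves the converses in (a) and (c). The same two channel bounds are all that the converse of Theorem 4 uses, which proves (b). ∎

### B. Secrecy Outage under a Random MMF Channel

Suppose $(\Psi,\Psi^e,\Phi)$ is drawn once and held fixed. Each receiver knows its own channel, and Alice knows only the distribution. Let $D_k$ be Eve's least distortion for the realized fiber. Define
$$P_{\rm out}=\lim_{\epsilon\downarrow0}\limsup_{k\to\infty}\mathbb P[D_k<\Delta-\epsilon].$$

**Corollary 2.** *Let $J$ be constant, $R<C/H(S|B)$, and $\max_mg_m<\mathrm{SNR}$ almost surely. Some reliable sequence of codes of rate $R$ has $P_{\rm out}\le\mathbb P[C_s\le R\kappa]$ for every $d$. For sensitive $d$, every reliable sequence of rate $R$ has $P_{\rm out}\ge\mathbb P[C_s<R\kappa]$.*

*Proof.* The ensemble in Theorem 5 is now isotropic, so it does not depend on the realization. Neither does Bob's error probability, since he undoes $\Psi$.

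Fix $\xi>0$. On the realizations with $C_s\ge R\kappa+\xi$, one choice of $\eta$ and $\delta$ satisfies (12). The Chernoff bounds are uniform there because the gains are bounded. In Step 5, average $\lambda_{\mathcal I}$ over these realizations before choosing the codebook and $f$. Letting $\xi\to0$ along a diagonal sequence proves the first claim.

For a realization with $C_s<R\kappa$, the converse applies along every subsequence, so $\limsup_kD_k<\Delta$. Fatou's lemma gives the second claim. ∎

## V. Numerical Results

Take the binary example of [1], with a Bernoulli$(0.3)$ source, $p_1=0.1$ and $p_2=0.2$. Formula (16) gives the following thresholds, in source symbols per channel use.

| Fraction $\alpha$ known to Eve | $0$ to $0.476$ | $0.6$ | $0.8$ | $\alpha\uparrow1$ |
|---|---|---|---|---|
| $R^*$ | $0.603$ | $0.478$ | $0.359$ | $0.287$ |

The first value is the rate obtained in [1] for $\alpha=0$. The last is the perfect secrecy rate $C_s/H(S)$.

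For the fiber of [1], we have $M=4$, $\mathrm{SNR}=20$ dB, $\mathrm{SNR}^e=10$ dB and $\sum_m\bar\phi_m=4$. Every $g_m$ is then at most 40. Jensen's inequality gives $C_s\ge4\log(101/11)>12.79$, while $C<26.64$. By Corollary 2, Eve may know a random 48% of the source symbols, and the outage probability is still zero at every rate below $C/H(S)$. This holds for any distribution of the mode-dependent loss.

## VI. Conclusion

For finite memoryless sources and channels with $C_s>0$ or $\kappa\ne0$, the inequalities (1) give the exact threshold for forcing maximum distortion under all bounded measures, with arbitrary side information at both receivers. The theorem of [1] is the case without side information.

Three questions remain open here. On the boundary $C_s=\kappa=0$, Proposition 1 omits the case where $E$ is more capable than $B$ but not less noisy. For a single measure that is not sensitive, and for distortions below $\Delta$, Theorems 2 and 3 need not meet. The lossy threshold is determined only under the assumptions of Theorem 4.

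## Appendix A: Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* In (a), $J$ determines $E$, so $I(U;E|J)=0$ for every $U$.

In (b), the optimal estimate is the posterior distribution, so
$$\Delta-\mathcal D(U)=\mathbb E\sum_s\big(P(s|U,E)-P(s|E)\big)^2.$$
If this vanishes, then $U-E-S$ holds as well as $U-S-E$. Hence $P(u|s)=P(u|e)$ whenever $P_{SE}(s,e)>0$. This common value is constant on each component of the graph, so $U$ is independent of $(S,E)$ given $J$.

In (c), let $\epsilon$ be the erasure probability. The case $\epsilon=0$ falls under (a). Otherwise $\mathcal D(U)=\epsilon(1-\mathbb E\max_sP(s|U))$, which equals $\Delta=\epsilon(1-1/|\mathcal S|)$ only if $U$ is independent of $S$. ∎

*Proof of Lemma 2.* For a distribution $q$ on $\mathcal S$, let
$$a_1(q)=\sum_e\inf_t\sum_sq(s)P_{E|S}(e|s)d(s,t),$$
and let $a_2(q)$ be $H(E|J)$ computed under $qP_{E|S}$. Both functions are continuous, and
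$$\mathcal D(U)=\mathbb E\,a_1(P_{S|U}),\qquad I(U;E|J)=H(E|J)-\mathbb E\,a_2(P_{S|U}).$$
The convex hull of $\{(q,a_1(q),a_2(q))\}$ is compact, and so is its section at $q=P_S$. Every $U$ gives a point of that section. Conversely, each point of the section is a finite mixture whose distributions average to $P_S$, and such a mixture defines a finite-valued $U$. ∎

## Appendix B: Proof of Lemma 3

Fix $t$. The density of $P_{O|T=t,G}$ with respect to $Q_t$ is $\sum_lP(l|t)2^{\imath_t(G_{t,l};o)}$. For $Q_t$-almost every $o$, this is a sum of independent terms with total mean 1.

Let $\Sigma_1$ collect the terms that are at most $2^{-\rho}$, and let $\Sigma_2$ collect the rest. Then $\operatorname{Var}\Sigma_1\le2^{-\rho}\,\mathbb E\Sigma_1\le2^{-\rho}$, so
$$\tfrac12\mathbb E|\Sigma_1+\Sigma_2-1|\le\tfrac12\,2^{-\rho/2}+\mathbb E\Sigma_2.$$
Integrate against $Q_t$ and average over $t$. The last term becomes the probability in the lemma. ∎

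## Appendix C: Proof of Proposition 1

(a) We use the usual product argument for the less noisy order of [15]. Fix $j$. Starting from $(Y^n,B^k)$, replace each $Y_i$ by $Z_i$ and each $B_i$ by $E_i$, one at a time. At each replacement, condition on the other current observations.

The chain $S_j-X_i-(Y_i,Z_i)$, or $S_j-S_i-(B_i,E_i)$, still holds under this conditioning, with the same final kernel. Since $C_s=0$ means that $Z$ is less noisy than $Y$, no replacement decreases the information about $S_j$. Thus
$$H(S_j|Z^n,E^k)\le H(S_j|Y^n,B^k),$$
and the right side tends to zero uniformly in $j$ by Fano's inequality. Eve therefore guesses each $S_j$ with vanishing error probability.

(b) Since $P_S>0$, we can write it as a mixture of $q$, with some weight $\epsilon>0$, and point masses. Let $U'$ identify the mixture component. Let $U$ equal $U'$ with probability $\theta$ and $J$ otherwise, with the independent choice recorded in $U$. Since $\kappa=0$,
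$$I(S;E|U)-I(S;B|U)=\theta\epsilon\,[I_q(S;E)-I_q(S;B)]<0.$$
Hence (10) holds with $A=S$ and a capacity-achieving $V=W=X$, for every $R<C/H(S|B)=R^*$. Also $\mathcal D(U)\ge(1-\theta)\Delta$. Apply Theorem 3 and let $\theta\to0$ along a diagonal sequence. ∎
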